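# When Can an Information Market Replace a Spectrum Market? Optimal Channel Advice in Large Networks with I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white space database may not sell unlicensed channels or keep anyone off them, but it may sell advice about which channel to use. We ask how much of the value of owning the channels such advice can recover. We consider $N$ users with independent private values, $K$ channels, and i.i.d. interference gains known only to the database. We compare the best Bayesian mechanism that only advises with the best one that can exclude users. Under regularity conditions met by standard fading laws, the Shannon rate and uniform values, we determine the revenue ratio and the welfare ratio up to $o(1)$ as $N\to\infty$, for every $2\le K\le N/2$.

For Rayleigh fading, the Shannon rate and $N/K\to\infty$, advice is asymptotically as valuable as ownership if and only if $N/K\le(\ln N)^{2+o(1)}$. At $N/K=(\ln N)^\gamma$ with $\gamma>2$, it recovers the fraction $1/(\gamma-1)$. If interference paths are also blocked with a fixed positive probability, the fraction is $\ln K/\ln N$. A menu with one free tier and one paid tier attains these limits. In contrast, a posted price that leaves non-buyers unadvised earns a vanishing fraction of the owner's revenue whenever $N/K\to\infty$.

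## I. Introduction

### A. Background

The classical case for spectrum licenses rests on exclusion [5]. An owner can keep low-value users off a channel, and can therefore charge high-value users for a clean one. The operator of a TV white space database has no such right. Any device may use any unlicensed channel for free.

Luo, Gao and Huang proposed that the database sell information instead [2], and studied this business alongside a market for licensed channels [1]. In their model, a subscriber pays a posted price and learns which channel has the least known interference. Other users choose channels at random. The information improves as more users subscribe, because the database can predict where its subscribers will transmit.

That analysis fixes both the product and the pricing rule. It also assumes that advice is inferior to a lease [1, Assumption 1]. It therefore leaves open the question behind the proposal: *if the database designs its advice and prices optimally, how much does it lose by not owning the spectrum?*

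### B. Contributions

We answer this question in the physical model of [1, Appendix A], adding independence across receivers and regularity conditions on gains, rates and values (Assumptions 1–3). Let $\lambda=N/K$ be the load. Let $\nu$ describe the lower tail of the gains, and let the rate decay like the power $-b$ of the interference. Rayleigh fading has $\nu=1$, and the Shannon rate has $b=1$. Define

$$
a^*=\max\left\{\ln N,\Big(\frac{\lambda}{\ln N}\Big)^{1/b}\right\},\qquad
\rho=\Big(1-\frac1K\Big)\Big(1-\frac{\ln a^*}{\ln N}\Big)\Big(\frac{\ln\ln N}{\ln a^*}\Big)^{\nu}. \tag{1}
$$

Our results are the following.

- *Value of Advice Relative to Ownership.* As $N\to\infty$ with $2\le K\le N/2$, the optimal information market achieves the fraction $\rho+o(1)$ of the owner's optimal welfare. Its fraction of the owner's optimal revenue is $(1-\beta(\lambda))\rho+o(1)$. Here $\beta(\lambda)$ is the normalized rate of an unadvised user on a channel with load $\lambda$ (Theorem 1).

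- *Design of the Market.* Two tiers suffice. At high load, the database places free users where they barely disturb the paying users. Their interference still makes those channels unattractive to everyone else, and so does the work of a license.

- *Failure of the Paywall.* A mechanism that posts one price and leaves non-buyers to choose at random earns $O(K)$. This is a vanishing share of the owner's revenue whenever $\lambda\to\infty$ (Theorem 2).

- *Two Further Settings.* For $\lambda/\ln N\to\infty$, we find the ratios when all channels must carry equal loads (Theorem 3). For arbitrary gain distributions, with no TV interference and $N\ge 2K$, we give finite-size bounds. They show that at high signal-to-noise ratio, with positive gains, the lack of ownership costs exactly one channel (Theorem 4).

Section II discusses earlier work and Section III gives the model. Sections IV–VI solve its three stages in reverse order. Section VII evaluates the formula, and Section VIII concludes. The proofs are in the Appendix.

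## II. Related Work

The closest work is the series [1]–[4] on white space information markets, which studies posted prices for a fixed information product. Kakhbod *et al.* [7] design optimal auctions for a seller who owns the spectrum. Nguyen *et al.* [6] study price competition in the presence of a congestible unlicensed band. To our knowledge, optimal advice has not previously been compared with optimal ownership in an interference network.

Our solution concept combines correlated equilibrium [10] with Myerson's theories of optimal auctions and coordination mechanisms [8], [9]. Bergemann *et al.* [11] and Bonatti *et al.* [12] study the sale of information to one buyer and to competing buyers. Das *et al.* [13] use private signals to reduce congestion, and Cigler and Faltings [14] use correlated equilibria for channel access. Our free tier at bounded load is a damaged good in the sense of [15].

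Selecting links with weak mutual gains is a known way to obtain throughput scaling laws [16], [17], and is related to opportunistic nulling [18]. Our bound for the owner is of this kind, and uses the classical clique arguments of [19], [20]. The new step is to determine how much of that throughput survives when every user transmits and may disobey.

## III. System Model

### A. Interference and Rates

There are $N$ users and $K$ channels, with $2\le K\le N/2$. If the set $S$ of users transmits on channel $k$, then user $i$ faces there the interference

$$
z_{ik}(S)=v_{ik}+\sum_{j\in S\setminus\{i\}}w_{ijk}.
$$

Here $v_{ik}$ comes from TV stations and $w_{ijk}$ comes from user $j$. The operator knows all these quantities. Users know only their distributions.

**Assumption 1.** The gains $w_{ijk}$ are i.i.d. copies of an unbounded variable $w\ge0$ with $\mathbb E w^4<\infty$. For some $d>0$ and $\nu\ge0$,

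$$
-\ln \mathbb P(w\le 1/x)=(1+o(1))\,h(x)\quad\text{as }x\to\infty,\qquad h(x)=d(\ln x)^\nu .
$$

The $v_{ik}$ are i.i.d. copies of $v\ge0$, independent of the gains, and $\mathbb P(v\le\varepsilon)>0$ for all $\varepsilon>0$.

Rayleigh, Rician and Nakagami fading have $\nu=1$. Lognormal shadowing has $\nu=2$. Blockage, meaning $0<\mathbb P(w=0)<1$, gives $\nu=0$.

**Assumption 2.** The rate at interference $z$ is $r(z)$. The function $r$ is continuous, convex and decreasing, with $r(0)=1$. For some $b\ge1$, the product $r(z)(1+z)^b$ lies between two positive constants.

The normalized Shannon rate satisfies this with $b=1$. Interference from outside systems can be averaged into $r$.

For integers $a\ge0$, put $\beta(a)=\mathbb E\,r(v+w_1+\dots+w_a)$ with independent summands, and interpolate linearly between integers. Thus $\beta(a)$ is the rate of a user who joins $a$ others without advice.

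### B. A User's Payoff

Each user transmits on at most one channel. Its payoff is its value $\theta_i$ times its rate, minus its payment.

**Assumption 3.** The values are private, i.i.d., and independent of the interference. Their distribution $F$ has a continuous positive density $f$ on $[0,1]$. The virtual value $\phi(\theta)=\theta-(1-F(\theta))/f(\theta)$ is nondecreasing.

This includes the uniform values used in [1].

### C. Three-Stage Interaction

| Stage | Action |
|---|---|
| I. Design | The operator commits to a randomized rule that maps reports and interference data to a channel and a payment for each user. |
| II. Subscription | Users report their values. |
| III. Channel choice | Each user is told only its own channel, and then transmits. Payments are settled afterwards. |

**Definition 1 (Information Mechanism).** The announced channel is only advice. A user may transmit on any channel, and this choice does not affect its payment. We require that reporting truthfully and following the advice be a Bayesian Nash equilibrium, with joint deviations allowed. The report $0$ must have a nonpositive expected payment.

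The last condition preserves free access, since any user can report $0$ and ignore the advice. By the revelation principle [9], richer messages do not help the operator. Advising silence does not help either, because $r>0$.

**Definition 2 (Spectrum Mechanism).** The definition is the same, except that the operator enforces its assignment and may silence users.

Revenue is the expected total payment. Welfare is the expected sum of values times rates. We write $\mathrm{Rev}^{\rm I}$, $\mathrm{Wel}^{\rm I}$, $\mathrm{Rev}^{\rm S}$ and $\mathrm{Wel}^{\rm S}$ for their suprema over the two classes. Every information mechanism is also a spectrum mechanism.

Limits are taken as $N\to\infty$, with $K=K(N)$ arbitrary and with $r$, $F$ and the laws of $v,w$ fixed. The letters $c,C$ denote positive constants that do not depend on $N$ or $K$.

## IV. Stage III – Channel Choice and Throughput

We first bound the throughput $T_k(S)=\sum_{i\in S}r(z_{ik}(S))$ of one channel.

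**Lemma 1 (Throughput of a Channel).** For every $\varepsilon>0$ there are random variables $Y_k\ge0$ with $\mathbb EY_k\le C_\varepsilon$ such that, for all $S$ with $|S|\ge2$,

$$
T_k(S)\le(1+\varepsilon)\frac{\ln(N/|S|)}{h(|S|)}+Y_k .
$$

The reason is a counting balance. There are about $e^{a\ln(N/a)}$ ways to choose $a$ users, and clearing the interference at one of them has probability about $e^{-ah(a)}$.

Next we examine what a user gets by disobeying. Let $S_k$ be the set sent to channel $k$, and let $R_i$ be the rate of user $i$. A uniformly random channel would give this user $\bar R_i=K^{-1}\sum_k r(z_{ik}(S_k))$. Every information mechanism therefore satisfies

$$
\mathbb E[R_i\mid\theta_i]\ge\mathbb E[\bar R_i\mid\theta_i]\qquad\text{for }\theta_i>0. \tag{2}
$$

The next lemma shows that no choice of occupants makes a lightly loaded channel unattractive to the whole population.

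**Lemma 2 (Rates of Outsiders).** Fix a channel $k$.

(a) With probability $1-O(1/N)$, every $S$ satisfies $\sum_{i=1}^N r(z_{ik}(S))\ge cN(1+|S|)^{-b}$.

(b) For every fixed $a_0$ and bounded measurable $\psi$,

$$
\mathbb E\max_{|S|\le a_0}\Big|\frac1N\sum_{i=1}^N\psi(\theta_i)\,r(z_{ik}(S))-\beta(|S|)\,\mathbb E\psi(\theta_1)\Big|\to0 .
$$

Define

$$
m_{\rm S}=\frac{\ln N}{h(\ln N)},\qquad m_{\rm I}=\frac{\ln(N/a^*)}{h(a^*)},\qquad\text{so that}\qquad \rho=\frac{(K-1)m_{\rm I}}{Km_{\rm S}} .
$$

**Proposition 1 (Throughput Bounds).** Let $T=\mathbb E\sum_iR_i$. Uniformly over mechanisms:

(a) a spectrum mechanism has $T\le(1+o(1))Km_{\rm S}$;

(b) an information mechanism has $T\le(K-1)m_{\rm I}+o(Km_{\rm S})$.

The quantity $a^*$ has a simple meaning. If channels carry $a$ users, a deviator gets a rate of order $a^{-b}$. By (2), the database must then deliver about $\lambda a^{-b}$ per channel. It can deliver only $(\ln N)^{1+o(1)}$, so the load cannot be much below $(\lambda/\ln N)^{1/b}$.

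## V. Stage II – Subscription and Two-Tier Menus

Let $\theta_\eta=F^{-1}(1-\eta)$ be the marginal value at market share $\eta$. Put

$$
\Pi(x)=\max_{0\le\eta\le\min(x,1)}\eta\,\theta_\eta,\qquad \Omega(x)=\int_0^{\min(x,1)}\theta_\eta\,d\eta .
$$

Both functions are concave and nondecreasing, and both equal $(1+o(1))x$ as $x\to0$.

**Lemma 3 (From Throughput to Value).** In either market, revenue is at most $\mathbb E\sum_i\phi(\theta_i)R_i\le N\Pi(T/N)$, and welfare is at most $N\Omega(T/N)$.

To attain these bounds we use *two-tier menus*. Fix $\eta\in(0,1)$, and call a user a buyer if it reports at least $\theta_\eta$. Take a rule that treats users symmetrically and depends on the reports only through the set of buyers. Let $q_1\ge q_0$ be the expected rates of a buyer and a non-buyer. Charge buyers $\theta_\eta(q_1-q_0)$, and charge the others nothing.

If obeying is optimal in both tiers, then buying is optimal exactly for $\theta\ge\theta_\eta$. The menu is then an information mechanism with

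$$
\text{revenue}=N\eta\,\theta_\eta(q_1-q_0),\qquad \text{welfare}\ge N\Omega(\eta)\,q_1 . \tag{3}
$$

At high load we use the following rule. Its parameters are $0<\varepsilon<\eta$ and integers $m,a$. All unspecified choices are uniformly random.

> **Algorithm 1 (Cores and Guards).**
>
> 1. With probability $1-\varepsilon$, the *candidates* are the buyers. Otherwise purchases are ignored, and each user becomes a candidate independently with probability $\eta$.
> 2. Order the channels at random. For each channel $k$ except the last:
>    - If at least $\varepsilon N$ candidates are unassigned, draw a *shortlist* of $\lfloor N/\ln N\rfloor$ of them. Search it for $m$ users with $v_{ik}\le\varepsilon$ and $w_{ijk}\le\varepsilon/m$ for all $i\ne j$ among them. If they exist, assign them to $k$ as its *core*. In all other cases the core is empty.
>    - Assign to $k$ another $a$ unassigned users from outside the shortlist, called its *guards*. If possible, choose them so that $w_{ijk}\le\varepsilon/a$ for every core member $i$ and guard $j$.
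> 3. Send all remaining users to the last channel.

When both searches succeed, each core member has interference at most $3\varepsilon$. An intruder receives the guards' interference at full strength. The lottery in Step 1 gives a free user enough chance of being in a core that it obeys.

**Proposition 2 (Attainability).**

(a) $\mathrm{Rev}^{\rm S}\ge(1-o(1))N\Pi(Km_{\rm S}/N)$ and $\mathrm{Wel}^{\rm S}\ge(1-o(1))N\Omega(Km_{\rm S}/N)$.

(b) If $\lambda\to\infty$ and $\liminf\rho>0$, the same bounds hold for $\mathrm{Rev}^{\rm I}$ and $\mathrm{Wel}^{\rm I}$, with $(K-1)m_{\rm I}$ in place of $Km_{\rm S}$.

(c) If $\lambda$ is bounded, then $\mathrm{Rev}^{\rm I}\ge(1-\beta(\lambda)-o(1))N\Pi(1)$ and $\mathrm{Wel}^{\rm I}\ge(1-o(1))N\Omega(1)$.

Menus with at most two tiers attain all these bounds.

The proof gives two further facts about (b). First, the equilibrium survives for large $N$ if users can measure channels before choosing, at any fixed positive cost per channel. Second, a greedy search for the cores runs in polynomial time and keeps at least half of each bound.

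## VI. Stage I – Optimal Market Design

### A. Advice versus Ownership

**Theorem 1 (Value of an Information Market).** Let Assumptions 1–3 hold, and let $N\to\infty$ with $2\le K\le N/2$. Then

$$
\mathrm{Rev}^{\rm S}=(1+o(1))N\Pi(Km_{\rm S}/N),\qquad \mathrm{Wel}^{\rm S}=(1+o(1))N\Omega(Km_{\rm S}/N).
$$

Moreover, with $\rho$ as in (1),

$$
\frac{\mathrm{Wel}^{\rm I}}{\mathrm{Wel}^{\rm S}}=\rho+o(1),\qquad
\frac{\mathrm{Rev}^{\rm I}}{\mathrm{Rev}^{\rm S}}=(1-\beta(\lambda))\,\rho+o(1).
$$

The two factors describe separate losses. The factor $\rho$ is the share of throughput that survives the obedience constraint. The factor $1-\beta(\lambda)$ reflects that the database cannot charge for the rate users can take for free.

### B. Posted Prices without a Free Tier

In a *paywall mechanism*, the users above a common value threshold buy at one posted price. Non-buyers pay nothing and pick channels independently and uniformly, unseen by the database. Buyers may receive any advice based on the interference data and the set of buyers. This covers the information service of [1], [2] when it is sold on its own.

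**Theorem 2 (Paywall).** Under Assumptions 1–3, every paywall mechanism earns at most $CK$. If $\lambda\to\infty$, this is $o(\mathrm{Rev}^{\rm S})$.

A substantial price leaves many users unadvised, and their interference destroys the product. Advising them for free raises the revenue share from $o(1)$ to $\rho+o(1)$.

### C. Equal Loads

Algorithm 1 overloads its last channel. A regulator might forbid this.

**Theorem 3 (Equal Loads).** Let Assumptions 1–3 hold, and let $\lambda/\ln N\to\infty$. Restrict the database to mechanisms that send $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ users to every channel. Relative to the unrestricted owner, its optimal revenue and welfare ratios both equal

$$
\frac{\ln K}{\ln N}\Big(\frac{\ln\ln N}{\ln\lambda}\Big)^{\nu}+o(1).
$$

### D. Arbitrary Gains

Let $A_j$ be the expected sum of the $j$ largest numbers among $\max\{\phi(\theta_i),0\}$, $i\le N$. By [8], this is the optimal revenue from selling $j$ identical items to unit-demand buyers. It is attained by the $(j+1)$st-price auction with the monopoly reserve.

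**Theorem 4 (Finite Markets).** Let Assumptions 2 and 3 hold, with $v=0$ and $2\le K\le N/2$. Let the nonnegative gains have any joint distribution, and put $\tau=\mathbb E\,r(\min_{i\ne j,\,k}w_{ijk})$. Then

$$
A_K\le\mathrm{Rev}^{\rm S}\le A_K+N\tau,\qquad
(1-\tau)\Big(1-\frac{N\tau}{K-1}\Big)A_{K-1}\le\mathrm{Rev}^{\rm I}\le A_{K-1}+N\tau .
$$

## VII. Examples

We evaluate the results for the Shannon rate at signal-to-noise ratio $s$,

$$
r(z)=\frac{\ln\big(1+s/(1+sz)\big)}{\ln(1+s)} .
$$

**Observation 1 (Critical Load).** Let $\nu>0$ and $\lambda\to\infty$. Both ratios in Theorem 1 tend to $1$ if and only if $\lambda\le(\ln N)^{2+o(1)}$. At $\lambda=(\ln N)^\gamma$ with $\gamma>2$, they tend to $(\gamma-1)^{-\nu}$. With equal loads and $\gamma>1$, they tend to $\gamma^{-\nu}$.

**Observation 2 (Blockage).** Let $\nu=0$ and $\lambda\to\infty$. Then $\ln a^*=\ln\lambda+O(\ln\ln N)$, so both ratios equal $\ln K/\ln N+o(1)$. With $N=K^2$ users, advice still recovers half the value of ownership.

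**Observation 3 (Moderate Load).** Take unit-mean Rayleigh fading, $v=0$, and a fixed integer $\lambda\ge2$. Since $r(z)\le1/(z\ln(1+s))$, we have $\beta(\lambda)\le1/((\lambda-1)\ln(1+s))$. At $s=100$ and five users per channel, the limiting revenue ratio exceeds $94\%$.

**Observation 4 (A Fixed Band).** If $K$ and $s$ are fixed and $N\to\infty$, both ratios tend to $0$. If instead $N\ge 2K$ is fixed, $v=0$, the gains are positive and $s\to\infty$, then $\tau\to0$. By Theorem 4, the database then earns in the limit what the owner of $K-1$ channels would earn.

## VIII. Conclusion

Under i.i.d. fading, we have determined the asymptotic fraction of an owner's revenue and welfare that advice alone can recover. The fraction is one over a range of growing loads, and declines beyond it according to (1). To attain it, the database advises the users who do not pay.

The analysis assumes exact knowledge of the gains and lets the operator choose the equilibrium. At growing loads the error terms decay slowly, so formula (1) should not be read as a numerical prediction for small networks. Natural next problems are imperfect gain estimates, gains determined by geometry, and competing databases.

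## Appendix

Since $\mathbb P(w>0)>0$, the Chernoff bound and Assumption 2 give, for $a\ge1$,

$$
\mathbb P(w_1+\dots+w_a\le ca)\le e^{-ca},\qquad \mathbb E\,r(w_1+\dots+w_a)\le Ca^{-b}. \tag{4}
$$

In particular, $\beta(a)\to0$. The function $\beta$ is decreasing, with $\beta(2)<1$. It is also convex, because $r(x+y+y')-r(x+y)-r(x+y')+r(x)\ge0$ for $x,y,y'\ge0$. We pass to subsequences whenever convenient.

### A. Proof for Lemma 1

Let $a$ be large, let $Z$ be a sum of $a-1$ independent gains, and put $t=ah(a)/(1+\varepsilon)$. We claim that

$$
\mathbb E\,e^{t\,r(Z)}\le e^{Ch(a)}. \tag{5}
$$

Fix a small $\delta>0$, and split the expectation into three ranges.

*Range $Z\le a^\delta$.* At most $\delta a$ of the gains exceed $a^{\delta-1}/\delta$. A union bound over their positions gives

$$
\ln\mathbb P(Z\le a^\delta)\le\delta a\ln(e/\delta)-(1-\delta)^{1+\nu}(1+o(1))\,ah(a).
$$

Since $h(a)\ge d$, the right side is at most $-t$ when $\delta$ is small in terms of $\varepsilon$ and $a$ is large. As $r\le1$, this range contributes at most $1$.

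*Range $a^\delta<Z\le ca$.* Here $t\,r(Z)\le Ca^{1-\delta}h(a)=o(a)$. The probability is exponentially small in $a$ by (4), so this range contributes at most $1$.

*Range $Z>ca$.* Here $t\,r(Z)\le Ch(a)$, because $b\ge1$.

This proves (5) for all $a\ge a_0(\varepsilon)$.

For a fixed set $S$ of size $a$, the terms of $T_k(S)$ are independent, and TV interference only lowers them. Apply Markov's inequality with (5), and take a union bound over at most $(eN/a)^a$ sets. The probability that some such set has

$$
T_k(S)>(1+\varepsilon)\frac{\ln(N/a)}{h(a)}+u
$$

is at most $\exp\{a+Cah(a)-u\,ah(a)/(1+\varepsilon)\}$. For $u$ above a constant, this is at most $e^{-cua}$.

Summing over $a\ge a_0$ shows that the largest excess has an exponential tail, uniformly in $N$. Smaller sets have $T_k(S)\le a_0$. Let $Y_k$ be the maximum of $a_0$ and the largest excess. ∎

### B. Proof for Lemma 2

(a) Let $\mu=\mathbb Ew$. By the fourth moment, $\mathbb P(\sum_iw_{ijk}>2\mu N)=O(N^{-2})$ for each $j$. Choose $C_0$ with $\mathbb P(v\le C_0)\ge0.9$. With probability $1-O(1/N)$, all $N$ of these sums are at most $2\mu N$, and at least $3N/4$ users have $v_{ik}\le C_0$.

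On this event, any set $S$ causes total interference at most $2\mu N|S|$. Hence at most $N/4$ users receive more than $8\mu|S|$ from it. At least $N/2$ users therefore have $z_{ik}(S)\le C_0+8\mu|S|$, and Assumption 2 gives the claim.

(b) For fixed $S$, the terms with $i\notin S$ are i.i.d. and bounded, with mean $\beta(|S|)\mathbb E\psi(\theta_1)$. The other terms contribute $O(1/N)$. Apply Hoeffding's inequality and a union bound over at most $(N+1)^{a_0}$ sets. ∎

### C. Proof for Proposition 1

(a) If $|S|\le m_{\rm S}$, then $T_k(S)\le m_{\rm S}$. Otherwise apply Lemma 1, noting that $h(m_{\rm S})=(1+o(1))h(\ln N)$. In both cases,

$$
T_k(S)\le(1+\varepsilon+o(1))\,m_{\rm S}+Y_k. \tag{6}
$$

Sum over $k$ and take expectations. Since $m_{\rm S}\to\infty$ and $\varepsilon$ is arbitrary, (a) follows.

(b) If $a^*=\ln N$, then $\lambda\le(\ln N)^{1+b}$. Thus $K\to\infty$ and $m_{\rm I}=(1-o(1))m_{\rm S}$, so (a) suffices.

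Otherwise $\lambda=(a^*)^b\ln N$. Put $a'=a^*/\ln\ln N$, and call channel $k$ *light* if $|S_k|<a'$. Let $L$ be the expected number of light channels. By part (a), inequality (2) and Lemma 2(a),

$$
CK\ln N\ \ge\ T\ \ge\ \mathbb E\sum_i\bar R_i\ \ge\ \big(L-O(K/N)\big)\,c\lambda(1+a')^{-b}.
$$

Since $\lambda(1+a')^{-b}\ge c\ln N\cdot\ln\ln N$, we get $L=o(K)$. By (6), light channels contribute $o(Km_{\rm S})$ to $T$.

We have $h(a')=(1+o(1))h(a^*)$ and $\ln(N/a')=\ln(N/a^*)+o(\ln N)$. By Lemma 1, every other channel has

$$
T_k(S_k)\le(1+\varepsilon)m_{\rm I}+o(m_{\rm S})+Y_k .
$$

This proves (b) if $K\to\infty$. If $K$ is bounded, the most loaded channel has at least $N/K$ users. Lemma 1 bounds its throughput by $O(1)+Y_k$, so only $K-1$ channels contribute at leading order. ∎

### D. Proof for Lemma 3

Let $q_i(\theta)$ and $U_i(\theta)$ be the expected rate and payoff of user $i$ with value $\theta$. A user can misreport and then obey, so $U_i(\theta)=U_i(0)+\int_0^\theta q_i$, as in [8]. Integration by parts shows that its expected payment is $\int\phi\,q_i\,dF-U_i(0)$. By Definition 1, $U_i(0)\ge0$.

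The average $q=N^{-1}\sum_iq_i$ takes values in $[0,1]$ and has $\int q\,dF=T/N$. Both $\phi(\theta)$ and $\theta$ are nondecreasing. Among such functions $q$, their integrals against $q\,dF$ are therefore largest for the indicator of the top $T/N$ fraction of values. Finally, $\int_{\theta_\eta}^1\phi\,dF=\eta\theta_\eta$ and $\int_{\theta_\eta}^1\theta\,dF=\Omega(\eta)$. ∎

### E. Proof for Proposition 2

We begin with (b). Fix $0<\varepsilon<\eta<1$, and run Algorithm 1 with

$$
m=\lfloor(1-\varepsilon)m_{\rm I}\rfloor,\qquad
a=\big\lceil\omega\max\{1,(\lambda/m)^{1/b}\}\big\rceil,\qquad
\omega=\min\{\sqrt\lambda,\ln\ln N\}.
$$

Since $\liminf\rho>0$, we have $m=(\ln N)^{1+o(1)}$ and $\ln(N/a^*)\ge c\ln N$. It follows that

$$
a\to\infty,\qquad a=o(\lambda),\qquad a\le a^*(\ln N)^{o(1)},\qquad a^{-b}=o(\min\{1,m/\lambda\}). \tag{7}
$$

Guards use at most $Ka=o(N)$ users, and cores are formed only while $\varepsilon N$ candidates remain. Throughout Step 2, at least $\varepsilon N/2$ users are thus unassigned and outside the shortlist. The algorithm is well defined, and the last channel receives at least $a$ users.

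*Step 1: A core exists.* Condition on the history before a channel for which a shortlist is drawn. The data of this channel have not been read. With probability $1-o(1)$, the shortlist contains $n=N^{1-o(1)}$ users with $v_{ik}\le\varepsilon$.

Let $p=\mathbb P(w\le\varepsilon/m)$. Then $\ln(1/p)=(1+o(1))h(\ln N)$. As $m\le(1-\varepsilon)m_{\rm S}$, we obtain $p^{-m}\le N^{1-\varepsilon+o(1)}$.

Let $Q$ count the possible cores among these $n$ users. Two random $m$-subsets share $j$ users with probability at most $(m^2/n)^j$, and they then share $j(j-1)$ gains. Hence

$$
\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le1+\sum_{j\ge1}\Big(\frac{m^2p^{-m}}{n}\Big)^j=1+o(1).
$$

So $Q>0$ with probability $1-o(1)$.

*Step 2: Guards exist.* Gains from outside the shortlist to the core have not been read. Each available user therefore qualifies independently. By (7), its probability of qualifying is

$$
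\mathbb P(w\le\varepsilon/a)^m\ge e^{-(1+o(1))mh(a^*)}\ge(a^*/N)^{1-\varepsilon+o(1)}.
$$

The expected number of qualifying users is at least $(\varepsilon/2)\,a^*(N/a^*)^{\varepsilon-o(1)}\ge aN^{c}$. At least $a$ users qualify with probability $1-o(1)$.

*Step 3: Total rate of the cores.* Let $X$ be the expected total rate of all core members. It is the same in both branches of the lottery. With probability $1-o(1)$ there are $(\eta+o(1))N$ candidates. Shortlists are then drawn for at least the first $\min\{K-1,(\eta-\varepsilon-o(1))N/m\}$ channels. Steps 1 and 2 give

$$
X\ge(1-o(1))\,r(3\varepsilon)\min\{(K-1)m,(\eta-\varepsilon)N\}. \tag{8}
$$

By (7), $a^{-b}=o(X/N)$.

*Step 4: Obedience.* If $i$ is outside the core of channel $k$, the algorithm never reads the gains on $k$ from that channel's guards to $i$. It reads no gains on the last channel. Conditional on the reports and the entire run, these unread gains are still i.i.d. By (4), a user's conditional expected rate is at most $Ca^{-b}$ on any channel where it is not a core member. This covers every channel to which it can deviate.

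Symmetry among users now gives

$$
q_0=\frac{\varepsilon X}{N}+O(a^{-b}),\qquad
q_1=\Big(\varepsilon+\frac{1-\varepsilon}{\eta}\Big)\frac XN+O(a^{-b}).
$$

By symmetry among channels, these remain the expected rates after the user sees its advice. Both exceed $Ca^{-b}$ for large $N$. Obeying is thus optimal in either tier.

*Step 5: Revenue and welfare.* By (3), revenue is $(1-\varepsilon+o(1))\theta_\eta X$, and welfare is at least $(1-\varepsilon)X\Omega(\eta)/\eta$. Pass to a subsequence on which $(K-1)m_{\rm I}/N\to x\in[0,\infty]$, and apply (8).

If $x=0$, let $\varepsilon\to0$ and then $\eta\to0$. If $x>0$, let $\varepsilon\to0$; choose $\eta$ to attain $\Pi(x)$ for revenue, and let $\eta\uparrow\min(x,1)$ for welfare. This proves (b).

*Sensing.* Suppose a user adaptively measures $J\ge1$ channels. Its improvement in rate is at most the sum of its rates on the non-advised channels that it measures or finally picks. There are at most $2J$ of these. When first selected, each has conditional mean at most $Ca^{-b}$, by Step 4 and independence across channels. The expected gain is at most $2Ca^{-b}\,\mathbb EJ$, which is eventually below the expected sensing cost.

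*Polynomial time.* Take $m=\lfloor(1-\varepsilon)\min\{m_{\rm I},m_{\rm S}/2\}\rfloor$, and split the $n$ users of Step 1 into $m$ nearly equal groups. From each group in turn, pick a user compatible with all earlier picks. Each user qualifies independently with probability at least $p^{2m}\ge N^{-1+\varepsilon-o(1)}$, so all picks succeed with probability $1-o(1)$. The other steps are unchanged. Concavity of $\Pi$ and $\Omega$ limits the loss to a factor of two.

*Part (a).* Take $m=\lfloor(1-\varepsilon)m_{\rm S}\rfloor$. Search for cores among the buyers on all $K$ channels, and silence everyone else. There are no guards and no lottery, so $q_0=0$ and $q_1=X/(N\eta)$. Steps 1, 3 and 5 apply with $K$ in place of $K-1$, for every $\lambda\ge2$.

*Part (c).* Here $K\to\infty$. Choose $\eta$ to attain $\Pi(1)$, and take $\varepsilon$ small. Mark every buyer *clear*. Mark each non-buyer clear with probability $\xi=(\beta(\lambda)+\varepsilon)/r(\varepsilon)<1$, and *degraded* otherwise.

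Order the channels at random, and give them loads $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ that sum to $N$. For each channel in turn, form at random as many disjoint groups of that size as possible from the unassigned users. Call a group *suitable* if, placed on this channel, its clear members have interference at most $\varepsilon$ and its degraded members have interference at least $1/\varepsilon$. Assign a random suitable group if there is one, and a random group otherwise.

Group sizes are bounded and at least two. By Assumption 1, groups are suitable independently, each with probability at least a constant $p_0>0$. When $j$ channels remain, there are at least $\lfloor j/2\rfloor$ groups. The expected number of channels without a suitable group is therefore at most $\sum_j(1-p_0)^{\lfloor j/2\rfloor}=O(1)$. Consequently,

$$
q_1\ge r(\varepsilon)-o(1),\qquad \beta(\lambda)+\varepsilon-o(1)\le q_0\le\xi+r(1/\varepsilon)+o(1).
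$$

Apply Lemma 2(b) with $\psi$ the indicator of a tier. By symmetry among users, the conditional mean of $\bar R_i$ is $\beta(\lambda)+o(1)$ in either tier. By symmetry among channels, any deviation yields at most $K/(K-1)$ times this amount. Both tiers therefore obey. Letting $\varepsilon\to0$ in (3) gives the revenue bound. For welfare, mark everyone clear and charge nothing. ∎

### F. Proof for Theorem 1

The owner's values follow from Proposition 1(a), Lemma 3 and Proposition 2(a). For the ratios, it suffices to treat three kinds of subsequence.

*Case 1: $\lambda\to\infty$ and $Km_{\rm S}/N\to0$.* Both of the owner's values are $(1+o(1))Km_{\rm S}$. By Lemma 3, an information mechanism has revenue and welfare at most $T$. Proposition 1(b) thus bounds both ratios by $\rho+o(1)$. If $\rho\to0$, nothing more is needed. If $\liminf\rho>0$, Proposition 2(b) gives the matching lower bounds. Finally, $\beta(\lambda)\to0$.

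*Case 2: $\lambda\to\infty$ and $Km_{\rm S}/N\ge c$.* Then $\lambda=O(\ln N)$, so $\rho\to1$. By Proposition 2(b) and concavity, both ratios are at least $\rho-o(1)$. They are also at most $1$.

*Case 3: $\lambda$ is bounded.* Then $\rho\to1$, and the owner's values are $(1+o(1))N\Pi(1)$ and $(1+o(1))N\Omega(1)$. After Proposition 2(c), only the upper bound on $\mathrm{Rev}^{\rm I}$ remains.

Write $\phi=\phi_+-\phi_-$ for the positive and negative parts. Since $\int\phi\,dF=0$, both parts have mean $\Pi(1)$. By Lemma 3 and (2), revenue is at most

$$
N\Pi(1)-\mathbb E\sum_i\phi_-(\theta_i)\bar R_i .
$$

Apply Lemma 2(b) with $\psi=\phi_-$ to the channels of load at most $a_0$, and discard the others. This gives

$$
\frac1N\,\mathbb E\sum_i\phi_-(\theta_i)\bar R_i\ \ge\ \Pi(1)\Big(\mathbb E\,\frac1K\sum_k\beta(|S_k|)-\beta(a_0)\Big)-o(1).
$$

The loads have average $\lambda$. By convexity, the average of $\beta(|S_k|)$ is at least $\beta(\lambda)$. Letting $a_0\to\infty$ completes the proof. ∎

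### G. Proof for Theorem 2

Let $\hat\theta$ be the threshold, and put $x=F(\hat\theta)$. If a buyer's expected rate is $q$, the price is at most $\hat\theta q$. We may therefore assume $0<x<1$.

Choose $c_0>0$ with $\mathbb P(w\ge c_0)>0$. Fix a buyer $i$, and let $D_k$ count the non-buyers $j$ with $w_{ijk}\ge c_0$. Each $D_k$ is binomial with mean of order $xN$. By the Chernoff bound, $\min_kD_k\ge cxN$ except with probability $Ke^{-cxN}\le CK/(xN)$.

Condition on the interference data, the set of buyers, and the channel $k$ used by $i$. The number $B$ of those $D_k$ users who choose $k$ is binomial with parameters $D_k$ and $1/K$. The conditional expected rate of $i$ is at most

$$
C\,\mathbb E\frac1{1+B}\le\frac{CK}{D_k+1}.
$$

Hence $q\le CK/(xN)$. Since $\hat\theta\le x/\min f$, revenue is at most $N\hat\theta q\le CK$. By Theorem 1, $\mathrm{Rev}^{\rm S}\ge cK\min\{\lambda,m_{\rm S}\}$, which proves the last claim. ∎

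### H. Proof for Theorem 3

Here $Km_{\rm S}=o(N)$, so both of the owner's values are $(1+o(1))Km_{\rm S}$. Put $m_{\rm E}=\ln K/h(\lambda)$. The claimed ratio is $m_{\rm E}/m_{\rm S}$, which is at most $1$ for large $N$. Lemma 1 gives $T\le Km_{\rm E}+o(Km_{\rm S})$, and this proves the upper bound.

For the lower bound, we may assume $m_{\rm E}/m_{\rm S}\ge c$, so that $K\ge N^c$. Run Algorithm 1 with $m=\lfloor(1-\varepsilon)m_{\rm E}\rfloor$ and the following changes.

- Draw guards from the non-candidates, using the gain threshold $\varepsilon/\lceil\lambda\rceil$.
- Add guards until the channel reaches its prescribed load.
- Once fewer than $\varepsilon N$ non-candidates are unassigned, fill all remaining channels at random to their prescribed loads.

Step 1 of Appendix E is unchanged. In Step 2, the expected number of qualifying guards is at least $\varepsilon NK^{-1+\varepsilon-o(1)}=\lambda K^{\varepsilon-o(1)}$, which suffices. Cores use only $o(N)$ candidates. With probability $1-o(1)$, shortlists are therefore drawn for at least $(1-\eta-\varepsilon-o(1))K$ channels. Thus

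$$
X\ge(1-\eta-\varepsilon-o(1))\,r(3\varepsilon)\,Km .
$$

Each channel carries at least $\lambda/2$ users whose gains to users outside its core are unread. A deviation yields at most $C\lambda^{-b}=o(m/\lambda)$, so Step 4 applies with $\lambda$ in place of $a$. Use (3), and let $\varepsilon\to0$ and then $\eta\to0$. ∎

### I. Proof for Theorem 4

The bound $\mathbb E\sum_i\phi(\theta_i)R_i$ of Lemma 3 does not use Assumption 1. A user who shares a channel has rate at most $r(\min w_{ijk})$, and $\phi\le1$. Such users contribute at most $N\tau$ to this bound.

In a spectrum mechanism, at most $K$ users are alone on a channel. In an information mechanism, at most $K-1$ are, because all $N>K$ users transmit. This proves both upper bounds. The owner earns $A_K$ by auctioning exclusive channels.

For the remaining bound, put $\delta=N\tau/(K-1)$. We may assume $\delta<1$. With probability $\delta$, choose $K-1$ winners at random and charge nothing. Otherwise choose the winners of the optimal auction for $K-1$ items.

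Give each winner its own channel, and place at least two losers on every other channel. This is possible because $N\ge2K$. Choose uniformly among such assignments, independently of the gains.

Whatever its report and advice, a user is alone with probability at least $\delta(K-1)/N=\tau$. Every other channel is occupied, so deviating yields expected rate at most $\tau$. Obeying is therefore optimal.

In the auction branch, fix the reports of the other users. User $i$ wins when its report exceeds a threshold $t_i$. If it loses, the set of winners does not depend on its report, and neither does its expected rate $\ell_i\le\tau$. Charging $t_i(1-\ell_i)$ upon winning makes truthful reporting optimal. The winners' thresholds have expected sum $A_{K-1}$, so revenue is at least $(1-\delta)(1-\tau)A_{K-1}$. ∎
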